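\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[letterpaper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[One snapshot of the master field]{One Snapshot of the Master Field Determines a Mean Field Game with a Rough Pair Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a second-order mean field game on the torus from its master field at the initial time. The running cost is the sum of a pair interaction $k*m$ and an arbitrary smooth nonlocal functional, which may depend analytically on time. The kernel $k$ is unknown, even and integrable, and its Fourier coefficients decay at least at some power rate. The terminal cost is an arbitrary smooth nonlocal functional.

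Suppose that the forward problem is well posed and that $k$ is rough in every direction, as every non-smooth isotropic kernel is. We prove that the snapshot determines the horizon, the running cost, and the terminal cost on all reachable measures. It also determines the Hamiltonian, if this is normalized and analytic in the momentum; otherwise the Hamiltonian is taken as known. The only ambiguity is the exchange of a function of time in the running cost for a constant in the terminal cost. No analyticity in the measure is assumed.

In contrast, the snapshot of a monotone game with a Lipschitz Hamiltonian and a smooth kernel is compatible with every horizon and every strictly convex Hamiltonian. For such monotone games with isotropic kernels, identifiability therefore holds exactly when $k\notin C^\infty$. We also give a reconstruction formula for Coulomb and Riesz interactions, and a uniqueness theorem for convex mean field control.
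\end{abstract}

\maketitle

\section{Introduction}

Mean Field Games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of large populations of interacting agents. All equilibria of a well-posed game are encoded in one function on the Wasserstein space, the \emph{master field} $U(t,x,m)$. It is the optimal cost of an agent at position $x$ and time $t$ when the population has law $m$. For a Hamiltonian $H$, a running cost $F$ and a terminal cost $G$, it is governed by the Master Equation
\begin{equation}\label{eq:master}
\begin{cases}
\displaystyle -\partial_tU-\Delta_xU+H(x,\nabla_xU)-\int_{\T^n}\dv_yD_mU\,dm(y)\\[2mm]
\displaystyle\qquad+\int_{\T^n}D_mU\cdot H_p\big(y,\nabla_xU(t,y,m)\big)\,dm(y)=F(t,x,m),\\[2mm]
U(T,x,m)=G(x,m),
\end{cases}
\end{equation}
where $D_mU=\nabla_y\frac{\delta U}{\delta m}(t,x,m,y)$. We refer to \cite{CDLL} for the forward theory.

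Liu, Qian and Zhang \cite[Section 2.1]{LQZ} recently asked whether an equation of this type is determined by the single snapshot $U(0,\cdot,\cdot)$. In finite dimensions this is a parabolic problem with final overdetermination, for which uniqueness can fail even for one time-independent coefficient \cite{Is,CK}. They proposed that on the Wasserstein space uniqueness may hold although the unknowns outnumber the data. They also observed that a function of time with zero integral can always be added to $F$ without being detected.

The known positive results concern more restricted unknowns. In \cite{LQZ}, the snapshot is used to recover a running cost that is analytic in $m$, for a linear Dynamic Programming Equation with known $G$. The theorems there on the running cost in \eqref{eq:master} assume a power series in the local density $m(x)$, and use further data. Earlier, Liu, Mou and Zhang \cite{LMZ} recovered local analytic costs from the map $m_0\mapsto u(0,\cdot)$ near the zero density, and Ren, Soedjak and Wang \cite{RSW} treated several populations. Hamiltonians and stationary states have been recovered with the help of lateral boundary data \cite{LZ,LLZ}; see the survey \cite{LLZ2}. These works identify Taylor coefficients, at a base state, of couplings with a prescribed structure. For the numerical recovery of convolution kernels see \cite{DLOY}, and for linear-quadratic games see \cite{LaLa}. To our knowledge, no earlier result recovers a general functional $F$ in \eqref{eq:master} from the snapshot.

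We show that the answer is decided by the regularity of the interaction between pairs of agents. We consider
\begin{equation}\label{eq:F}
F(t,x,m)=(k*m)(x)+R(t,x,m),
\end{equation}
where $k$ is an even kernel, $R$ and $G$ are arbitrary smooth nonlocal functionals, and $R$ is analytic in $t$. Under the hypotheses stated in Section~\ref{sec:main}, we obtain the following results.
\begin{enumerate}
\item If $k$ is rough, the snapshot determines $T$, $F$, the reachable values of $G$, and a normalized Hamiltonian that is analytic in $p$. The only ambiguity is a function of time, as in the example of \cite{LQZ}. The kernel is unknown and may be arbitrarily small.\smallskip
\item If $k$ is smooth and the game is monotone, the snapshot places no restriction at all on $T$ and $H$. For isotropic kernels this gives an exact criterion for identifiability.\smallskip
\item For a known Hamiltonian and a known Coulomb or Riesz kernel, an explicit formula recovers $F(0,\cdot,m_0)$, up to a constant, from $U$ and $\frac{\delta U}{\delta m}$ at the one point $(0,m_0)$.\smallskip
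\item The uniqueness theorem carries over to the nonlinear Dynamic Programming Equation of convex Mean Field Control.
\end{enumerate}

The paper is arranged as follows. Section~\ref{sec:main} states the main results and explains the method. Section~\ref{sec:lin} treats the linearized system, and Section~\ref{sec:calc} develops the high-frequency calculus. Section~\ref{sec:rough} proves uniqueness and the reconstruction formula. Section~\ref{sec:smooth} deals with smooth interactions, and Section~\ref{sec:mfc} with Mean Field Control.

\section{Statement of main results and technical developments}\label{sec:main}

\subsection{Statement of main results}

Let $n\ge1$ and $\T^n=(\R/2\pi\Z)^n$, with Lebesgue measure normalized to have mass one. We write $\Pc$ for the compact space of probability measures on $\T^n$, and $\Pc_+$ for those with a smooth positive density. The MFG system starting at $(t_0,m_0)$ is
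\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu-\Delta u+H(x,\nabla u)=F(t,x,m(t)),&\text{in }(t_0,T)\times\T^n,\\
\partial_tm-\Delta m-\dv\big(mH_p(x,\nabla u)\big)=0,&\text{in }(t_0,T)\times\T^n,\\
m(t_0)=m_0,\qquad u(T)=G(\cdot,m(T)).
\end{cases}
\end{equation}
We use the linear derivatives $\frac{\delta^l}{\delta m^l}$ of \cite{CDLL,LQZ}. A function $R$ on $[0,T]\times\T^n\times\Pc$ is called \emph{regular} if all $\frac{\delta^lR}{\delta m^l}(t,x,m,y_1,\dots,y_l)$, $l\ge0$, exist and have derivatives of all orders in $(t,x,y_1,\dots,y_l)$ that are jointly continuous in all variables. The same term applies to functions of fewer variables.

\begin{definition}\label{def:adm}
A game $(T,H,F,G)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $H\in C^\infty(\T^n\times\R^n)$ and $H_{pp}$ is positive definite everywhere.
\item[(A2)] $F$ has the form \eqref{eq:F}, where $k\in L^1(\T^n)$ is real and even, and $\hat k(\xi)=O(|\xi|^{-\epsilon})$ for some $\epsilon>0$. The functions $R$ and $G$ are regular, and $t\mapsto R(t,x,m)$ is real analytic on $[0,T]$ for each $(x,m)$.
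\item[(A3)] For all $t_0\in[0,T)$ and $m_0\in\Pc_+$, system \eqref{eq:mfg} has exactly one smooth solution. Its linearization \eqref{eq:lin} with zero data has no nonzero smooth solution.
\end{enumerate}
A game is \emph{monotone} if it satisfies \textup{(A1)} and \textup{(A2)}, $H$ is globally Lipschitz, and
\[
\int_{\T^n}\big(\Phi(x,m)-\Phi(x,m')\big)\,d(m-m')\ge0\qquad(m,m'\in\Pc_+)
\]
for $\Phi=G$ and for $\Phi=F(t,\cdot,\cdot)$, $0\le t\le T$.
\end{definition}

Condition (A3) says that the forward problem is well posed. Its second half is the stability condition of \cite{BC}. Monotone games are admissible (Lemma~\ref{lem:mono}). For an admissible game we define
\[
U(t_0,x,m_0)=u(t_0,x),\qquad \Pc_T=\{m(T):t_0=0,\ m_0\in\Pc_+\}.
\]
We call $U(0,\cdot,\cdot)$ on $\T^n\times\Pc_+$ the \emph{snapshot}, and $\Pc_T$ the \emph{reachable set}. Under the hypotheses of \cite{CDLL}, which allow kernels of finite smoothness, $U$ is the restriction of the classical solution of \eqref{eq:master}.

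\begin{definition}\label{def:rough}
Let $r=r(k)=\sup\{a:\hat k(\xi)=O(|\xi|^{-a})\}\in(0,\infty]$. The kernel $k$ is \emph{rough} if $r<\infty$ and, for $\eta\in\R^n$ and $\delta>0$,
\begin{equation}\label{eq:rough}
(\eta\cdot\xi)\,\hat k(\xi)=O(|\xi|^{1-r-\delta})\quad\text{implies}\quad\eta=0 .
\end{equation}
It is \emph{isotropic} if it is invariant under permutations and sign changes of the coordinates.
\end{definition}

Note that $r=\infty$ exactly when $k\in C^\infty$. \emph{Every isotropic kernel that is not smooth is rough.} Indeed, the vectors $\eta$ satisfying the bound in \eqref{eq:rough} for some $\delta>0$ form a subspace of $\R^n$. It is proper by the definition of $r$, and it is invariant under a group that acts irreducibly. Examples are the Riesz kernels $\hat k=|\xi|^{-r}$ (Coulomb for $r=2$), the Yukawa and Mat\'ern kernels $\hat k=(1+|\xi|^2)^{-r/2}$, the indicator of a small ball, and its convolution with itself. When $n=1$, every even kernel is isotropic.

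We call $H$ \emph{normalized} if it is real analytic in $p$ and
\begin{equation}\label{eq:norm}
H(x,0)=0,\qquad\int_{\T^n}H_p(x,0)\,dx=0 .
\end{equation}
Some such conditions are needed to recover $H$. A function of $x$ can be moved between $H$ and $F$. Moreover, if $H=H(p)$, $F=k*m$ and $G=0$, then adding $\eta\cdot p$ to $H$ is a Galilean change of frame and leaves $U$ unchanged.

\begin{theorem}[Rough interactions]\label{thm:main}
Let $(T_i,H_i,F_i,G_i)$, $i=1,2$, be admissible games. Assume that $k_1$ is rough, and that either $H_1=H_2$ or both Hamiltonians are normalized. Let $\Pc_T$ be the reachable set of the first game.
\begin{enumerate}
\item Suppose that $\nabla_xU_1(0,\cdot,\cdot)=\nabla_xU_2(0,\cdot,\cdot)$ on $\T^n\times\Pc_+$. Then $T_1=T_2$ and $H_1=H_2$. The differences $F_1-F_2$ on $\Pc_+$ and $G_1-G_2$ on $\Pc_T$ do not depend on $x$. The equilibria starting at any $(0,m_0)$ satisfy $(\nabla u_1,m_1)=(\nabla u_2,m_2)$.
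\item The snapshots are equal if and only if $T_1=T_2=T$, $H_1=H_2$, and there is a function $c(t)$ such that
\begin{equation}\label{eq:gauge}
\begin{aligned}
F_1-F_2&=c(t)&&\text{on }[0,T]\times\T^n\times\Pc_+,\\
G_1-G_2&=-\int_0^Tc(t)\,dt&&\text{on }\T^n\times\Pc_T.
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

Games related as in part (2) will be called \emph{equivalent}. If the running costs are independent of time and $G_1=G_2$, then \eqref{eq:gauge} gives $F_1=F_2$. In this class, that is the identifiability statement asked for in \cite[(2.3)]{LQZ}. When $H$ is known, the data in part (1) amount to the initial feedback $-H_p(x,\nabla_xU(0,x,m))$, so no cost has to be observed.

\begin{theorem}[Smooth interactions]\label{thm:smooth}
Consider a monotone game with $k\in C^\infty(\T^n)$. For every $\tilde T>0$ and every $\tilde H$ satisfying \textup{(A1)}, there are regular, time-independent costs $\tilde F,\tilde G$ such that $(\tilde T,\tilde H,\tilde F,\tilde G)$ is admissible and has the same snapshot.
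\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
Consider a monotone game with a normalized Hamiltonian and an isotropic kernel $k$. Its snapshot determines it up to equivalence, among all admissible games with normalized Hamiltonians, if and only if $k\notin C^\infty(\T^n)$. The same is true if the competing games are required to be monotone.
\end{corollary}

We make no claim about local couplings, which (A2) excludes, or about anisotropic kernels that are neither smooth nor rough.

\subsection{Technical developments and novelties}

If $\partial_tU(0,\cdot,\cdot)$ were known, one could read $F$ off from \eqref{eq:master}. The main point of this paper is that, for a rough kernel, \emph{the snapshot contains its own time derivatives}. They are stored in the singularities of $\frac{\delta U}{\delta m}(0,x,m,y)$.

Along an equilibrium, the operator $\frac{\delta U}{\delta m}$ solves a Riccati equation. Modulo smoothing operators, it is determined by $k$, $H$ and the jet of the equilibrium at the current time. This step is modelled on boundary determination for the Dirichlet-to-Neumann map \cite{SU,LU}. Here, however, the main unknown $R$ enters the Riccati equation through a smoothing term, so it is absent from the symbol equations. We detect it through the acceleration that it gives to the agents, which deforms the singularity created by $k$.

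More precisely, suppose that two games have the same snapshot. We show that the first nonzero Taylor coefficient in time of the difference of their drifts is an infinitesimal symmetry of the leading singularity. The only such symmetries of a rough kernel are translations, and a nonzero translation is not of the form $H_{pp}\nabla\phi$ on the torus. Since $\hat k$ may oscillate, vanish or be lacunary, there is no principal symbol to compute. We use only a filtration by order and a summation along lattice lines.

A cost $c(t,m)$ that does not depend on $x$ changes no strategy, so it escapes this argument. To detect it, we apply the same rigidity statement to the second variation of $U$, with an adjoint state in place of the difference of the value functions.

\section{Linearization of the Master Field}\label{sec:lin}

\subsection{Well-posedness results}

We write $\|\cdot\|_a$ for the norm of $H^a(\T^n)$, $\langle f,g\rangle=\int fg\,dx$, and $Z^*$ for the transpose of an operator $Z$. Linear objects are extended to complex functions by linearity. Let
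\[
\XX^a=L^2(t_0,T;H^{a+1})\cap H^1(t_0,T;H^{a-1})\subset C([t_0,T];H^a).
\]
A heat equation with smooth lower-order coefficients, source in $L^2H^{a-1}$ and Cauchy datum in $H^a$ has a unique solution in $\XX^a$, with the corresponding estimate.

Fix a smooth solution $(u,m)$ of \eqref{eq:mfg}. Derivatives of $H$ are evaluated at $(x,\nabla u)$. For a symmetric matrix field $M$, put $B_M=-\dv(M\nabla\,\cdot\,)$. Set
\[
b=H_p,\qquad L=-\Delta+b\cdot\nabla,\qquad B=B_{mH_{pp}},\qquad K=k*{},\qquad Q=K+R'.
\]
Here $R'$ and $G'$ are the operators with the smooth kernels $\frac{\delta R}{\delta m}(t,x,m(t),y)$ and $\frac{\delta G}{\delta m}(x,m(T),y)$. The bilinear operators $R''$ and $G''$ are defined likewise. The linearized system with data $(f,g,\mu,h)$ is
\begin{equation}\label{eq:lin}
\begin{cases}
-\partial_tv+Lv=Q\rho+f,& v(T)=G'\rho(T)+h,\\
\partial_t\rho+L^*\rho+Bv=g,& \rho(t_0)=\mu.
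\end{cases}
\end{equation}
The \emph{transposed system} has $Q^*$ and $G'^*$ in place of $Q$ and $G'$. If $(\alpha,\sigma)$ solves it with data $(f^\sharp,0,0,h^\sharp)$, then differentiating $\langle\alpha,\rho\rangle-\langle\sigma,v\rangle$ in time gives
\begin{equation}\label{eq:dual}
\begin{split}
&\int_{t_0}^T\langle f^\sharp,\rho\rangle\,dt+\langle h^\sharp,\rho(T)\rangle\\
&\qquad=\langle\alpha(t_0),\mu\rangle+\int_{t_0}^T\big(\langle\alpha,g\rangle+\langle\sigma,f\rangle\big)\,dt+\langle\sigma(T),h\rangle .
\end{split}
\end{equation}

\begin{lemma}\label{lem:mono}
A monotone game is admissible. Moreover, real smooth solutions of \eqref{eq:lin} for which $\mu$ and $g(t)$ have mean zero satisfy
\begin{equation}\label{eq:energy}
\int_{t_0}^T\langle Bv,v\rangle\,dt\le\langle v(t_0),\mu\rangle-\langle h,\rho(T)\rangle+\int_{t_0}^T\big(\langle v,g\rangle-\langle f,\rho\rangle\big)\,dt .
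\end{equation}
\end{lemma}

\begin{proof}
This is the classical argument of \cite{LL,CDLL}, and we only recall why a singular $k$ does not affect it. Since $H_p$ is bounded, all solutions of the Fokker--Planck equation with initial value $m_0$ lie in a fixed ball of a parabolic H\"older space. Convolution with $k\in L^1$ is bounded on H\"older spaces. Solving the two equations in turn and applying Schauder's fixed point theorem gives a solution, which is smooth by parabolic regularity. It is unique by the Lasry--Lions monotonicity argument.

Monotonicity also makes $Q$ and $G'$ nonnegative on functions of mean zero. Differentiating $\langle v,\rho\rangle$ then gives \eqref{eq:energy}. For zero data we get $\nabla v=0$, hence $\rho=0$ and $v=0$.
\end{proof}

From now on all games are admissible.

\begin{lemma}\label{lem:wp}
Let $a\in\R$. For $f,g\in L^2H^{a-1}$ and $\mu,h\in H^a$, system \eqref{eq:lin} and its transpose have unique solutions in $\XX^a\times\XX^a$, which depend boundedly on the data.

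For large $a$, the map $m_0\mapsto(u,m)$ is smooth from $H^a$ to $\XX^a\times\XX^a$ near each $m_0\in\Pc_+$, on densities of mass one. Its derivative in a direction $\mu^i$ of mean zero is the solution $(v^i,\rho^i)$ with data $(0,0,\mu^i,0)$. Its second derivative in the directions $\mu^1,\mu^2$ is the solution with $\mu=0$ and
\begin{equation}\label{eq:second}
\begin{aligned}
f&=R''(\rho^1,\rho^2)-H_{pp}\nabla v^1\cdot\nabla v^2,\qquad h=G''(\rho^1(T),\rho^2(T)),\\
g&=\dv\big(\rho^1H_{pp}\nabla v^2+\rho^2H_{pp}\nabla v^1+mH_{ppp}[\nabla v^1,\nabla v^2]\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Take zero data and $\rho\in C([t_0,T];H^a)$. The first line of \eqref{eq:lin} gives $v\in\XX^{a+1}$, and the second line then gives a new function $\mathcal K\rho\in\XX^{a+1}$. Thus $\mathcal K$ is compact on $C([t_0,T];H^a)$. Its fixed points are smooth, so they vanish by (A3). System \eqref{eq:lin} is equivalent to an equation $(I-\mathcal K)\rho=\rho_*$, where $\rho_*\in\XX^a$ depends boundedly on the data. It is therefore uniquely solvable by the Fredholm alternative. A solution of the transposed system with zero data vanishes, by \eqref{eq:dual} with arbitrary $f$ and $g$. So the same argument applies to that system.

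For large integers $a$, the space $L^2H^a\cap C([t_0,T]\times\T^n)$ is an algebra on which smooth functions act smoothly. Hence the equations and boundary conditions in \eqref{eq:mfg} define a smooth map on the pairs $(u,m)\in\XX^a\times\XX^a$ with $m>0$ and $\int m(t)=1$. Its derivative is \eqref{eq:lin} restricted to $\rho,g,\mu$ of mean zero, which is an isomorphism. The implicit function theorem gives a smooth branch of solutions. For smooth initial densities these solutions are smooth, so they are the equilibria of (A3). The formulas follow by differentiation.
\end{proof}

We write $\Lambda(t_0)\mu=v(t_0)$ for the solution with data $(0,0,\mu,0)$. On functions of mean zero, $\Lambda(t_0)$ is the operator $\frac{\delta U}{\delta m}(t_0,\cdot,m(t_0),\cdot)$.

\subsection{Auxiliary results}

The next lemma follows from a Carleman estimate of Lees--Protter type \cite{LP}. For related results on MFG systems, see \cite{KLL,ILY}.

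\begin{lemma}\label{lem:ucp}
Let $\phi,\sigma$ be smooth on $[0,\tau]\times\T^n$, with $\phi(0)=\sigma(0)=0$ and
\[
\|\partial_t\phi+\Delta\phi\|_0+\|\partial_t\sigma-\Delta\sigma\|_{-1}\le C\big(\|\phi\|_1+\|\sigma\|_0\big).
\]
Then $\phi=\sigma=0$.
\end{lemma}

\begin{proof}
Put $z=(\phi,(1-\Delta)^{-1/2}\sigma)$ and $P=\operatorname{diag}(\partial_t+\Delta,\partial_t-\Delta)$. Then $\|Pz\|_0\le C_1\|z\|_1$. Let $0<\delta\le\min\{\tau,1/(8C_1^2)\}$ and $\theta(t)=\omega(t-\delta)^2/2$. Suppose that $\lambda\in\R$, $y(0)=y(\delta)=0$ and $\tilde y=e^\theta y$. An integration by parts gives
\[
\int_0^\delta e^{2\theta}|y'+\lambda y|^2dt=\int_0^\delta\Big(|\tilde y'|^2+\big(\omega+(\lambda-\theta')^2\big)|\tilde y|^2\Big)dt .
\]
For large $\omega$, uniformly in $\lambda$,
\[
1+|\lambda|\le1+\omega\delta+\frac1{4\delta}+\delta(\lambda-\theta')^2\le2\delta\big(\omega+(\lambda-\theta')^2\big).
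\]
Take a cutoff $\zeta(t)$ equal to $1$ on $[0,\delta/2]$ and to $0$ at $\delta$. Apply these inequalities to the Fourier coefficients of $\zeta z$, with $\lambda=\mp|\xi|^2$. We get
\[
\int_0^\delta e^{2\theta}\|\zeta z\|_1^2\le2\delta\int_0^\delta e^{2\theta}\|P(\zeta z)\|_0^2\le\frac12\int_0^\delta e^{2\theta}\|\zeta z\|_1^2+C_2e^{2\theta(\delta/2)} .
\]
Letting $\omega\to\infty$ gives $z=0$ on $[0,\delta/2]$. The argument can be restarted at any time before $\tau$ at which $z$ vanishes.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $t_0=0$, and let $\mu$ range over smooth functions of mean zero. The values $\rho(T)$ of the solutions with data $(0,0,\mu,0)$ are dense in the $L^2$ functions of mean zero.
\end{corollary}

\begin{proof}
Let $h^\sharp\in L^2$ annihilate all these $\rho(T)$, and solve the transposed system with data $(0,0,0,h^\sharp)$. By \eqref{eq:dual}, $\alpha(0)$ is constant. The solution is smooth on $[0,\tau]$ for each $\tau<T$, and Lemma~\ref{lem:ucp} applies there to $(\alpha-\int\alpha,\sigma)$. Thus $\nabla\alpha=0$ and $\sigma=0$, so $h^\sharp=\alpha(T)$ is constant.
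\end{proof}

\section{High-Frequency Calculus for the Measure Derivative}\label{sec:calc}

\subsection{A filtered algebra of operators}

Let $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Fourier matrix of an operator $Z$ is $Z(\xi',\xi)=\langle Ze_\xi,e_{-\xi'}\rangle$. We say that $Z\in\Psi^\nu$ if
\begin{equation}\label{eq:class}
|Z(\xi+j,\xi)|\le C_{\epsilon,N}\langle\xi\rangle^{\nu+\epsilon}\langle j\rangle^{-N}\qquad\text{for all }\epsilon>0,\ N\ge0 .
\end{equation}
Up to the $\epsilon$, this is the toroidal class of type $(0,0)$; see \cite{RT}. We let $\ord Z\in[-\infty,\infty)$ be the least such $\nu$, where $\Psi^{-\infty}=\bigcap_\nu\Psi^\nu$. We write $Z\equiv Z'$ if $Z-Z'\in\Psi^{-\infty}$. For a family $Z(t)$, both notations mean that the estimates hold uniformly in $t$ for each time derivative.

The following facts are immediate from Peetre's inequality and Schur's test.
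\begin{enumerate}
\item We have $\Psi^\nu\Psi^{\nu'}\subset\Psi^{\nu+\nu'}$. The class $\Psi^\nu$ is stable under transposition and contains the smooth differential operators of order $\nu$.
\item An operator $Z\in\Psi^\nu$ maps $H^a$ to $H^{a-\nu-\epsilon}$, and $\|Ze_\xi\|_{L^\infty}=O(|\xi|^{\nu+\epsilon})$.
\item We have $Z\equiv0$ exactly when $Z$ is bounded from $H^{-N}$ to $H^N$ for all $N$. For $Z\in\Psi^\nu$, the row and the column of index $0$ do not affect its class modulo $\Psi^{-\infty}$.
\end{enumerate}
Families $Z_l\in\Psi^{\nu-l}$, $l\ge0$, have the usual asymptotic sum $\sum_lZ_l\mathbf 1_{\{|D|\ge n_l\}}$, with $n_l\to\infty$ fast enough.

For a smooth vector field $\beta$, define
\[
\Ac Z=-\Delta Z-Z\Delta,\qquad\Xc_\beta Z=\beta\cdot\nabla Z-Z\dv(\beta\,\cdot\,).
\]
On the integral kernel of $Z$, these act as $-\Delta_x-\Delta_y$ and $\beta(x)\cdot\nabla_x+\beta(y)\cdot\nabla_y$. Hence $\Xc_\beta$ and $[\Xc_\beta,\Xc_b]$ raise the order by at most one, and $\Ac$ and $[\Xc_\beta,\Ac]$ by at most two. The map $\Ac$ multiplies $Z(\xi',\xi)$ by $|\xi'|^2+|\xi|^2$. Dividing by this number and discarding the entry $(0,0)$ defines an inverse $\Ac^{-1}$ modulo $\Psi^{-\infty}$, which lowers the order by two.

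\subsection{The singular part of the measure derivative}

Put $s=r+2>2$, and let $\Gamma^0=\Ac^{-1}K$. This is the Fourier multiplier
\[
\gamma(\xi)=\frac{\hat k(\xi)}{2|\xi|^2}\quad(\xi\ne0),\qquad\gamma(0)=0 .
\]
It has order exactly $-s$ and does not depend on time. The value $s=\infty$ is allowed in the next lemma.

\begin{lemma}\label{lem:par}
Along any equilibrium there is a family $\Gamma(t)=\Gamma(t)^*$ such that
\begin{equation}\label{eq:ric}
\Gamma-\Gamma^0\in\Psi^{-s-1},\qquad\partial_t\Gamma\equiv\Ac\Gamma+\Xc_b\Gamma+\Gamma B\Gamma-K .
\end{equation}
The solution of \eqref{eq:lin} with data $(0,0,\mu,0)$ satisfies
\begin{equation}\label{eq:negl}
\|\rho\|_{\XX^{-N}}+\|\rho(T)\|_N+\|v-\Gamma\rho\|_{\XX^N}\le C_N\|\mu\|_{-N}\qquad\text{for all }N .
\end{equation}
In particular, $\Lambda(t_0)\equiv\Gamma(t_0)$ has order exactly $-s$ for every $t_0<T$.
\end{lemma}

\begin{proof}
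Starting from $\Gamma^0$, define
\[
\Gamma^{l+1}=\Ac^{-1}\big(K+\partial_t\Gamma^l-\Xc_b\Gamma^l-\Gamma^lB\Gamma^l\big).
\]
The operators $\Gamma^lB$ and $B\Gamma^l$ have negative order, so induction gives $\Gamma^{l+1}-\Gamma^l\in\Psi^{-s-1-l}$. Each $\Gamma^l$ is symmetric because $k$ is even. An asymptotic sum, symmetrized, satisfies \eqref{eq:ric}.

The first term in \eqref{eq:negl} is bounded by Lemma~\ref{lem:wp}. Suppose that $\rho$ is bounded in $C([t_1,T];H^a)$. The first equation of \eqref{eq:lin} then bounds $v$ in $\XX^{a+1}$ on $[t_1,T]$. The second bounds $\rho$ in $\XX^{a+1}$ on $[t_2,T]$ for any $t_2>t_1$. Iterating gives the bound on $\rho(T)$. Finally, $w=v-\Gamma\rho$ solves
\[
-\partial_tw+Lw+\Gamma Bw=\big(Q+\partial_t\Gamma-L\Gamma-\Gamma L^*-\Gamma B\Gamma\big)\rho,
\]
with $w(T)=(G'-\Gamma(T))\rho(T)$. Since $L\Gamma+\Gamma L^*=\Ac\Gamma+\Xc_b\Gamma$, the operator on the right is in $\Psi^{-\infty}$. As $\Gamma B$ is bounded on every Sobolev space, the parabolic estimate bounds $w$ in $\XX^N$.
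\end{proof}

The following lemma shows that the lower-order part of $\Gamma$ cannot hide a deformation of $\Gamma^0$.

\begin{lemma}\label{lem:comm}
For every smooth vector field $\beta(x)$,
\[
\ord\Xc_\beta\big(\Gamma(0)-\Gamma^0\big)\le\max\{\ord\Xc_\beta\Gamma^0,\,-s\}-1 .
\]
\end{lemma}

\begin{proof}
Let $E=\Gamma-\Gamma^0$. The operators $\partial_tE$, $\Xc_bE$ and $\Gamma B\Gamma$ belong to $\Psi^{-s}$, so \eqref{eq:ric} gives $\Ac E+\Xc_b\Gamma^0\in\Psi^{-s}$. Apply $\Xc_\beta$. Both $[\Xc_\beta,\Ac]E$ and $[\Xc_\beta,\Xc_b]\Gamma^0$ lie in $\Psi^{1-s}$. Hence
\[
\Ac\Xc_\beta E+\Xc_b\Xc_\beta\Gamma^0\in\Psi^{1-s}.
\]
Now set $t=0$ and apply $\Ac^{-1}$.
\end{proof}

\subsection{Rigidity of a rough singularity}

A direct computation gives
\begin{equation}\label{eq:entry}
(\Xc_\beta\Gamma^0)(\xi+j,\xi)=\mathrm i\big(a_j(\xi)-a_j(\xi+j)\big),\qquad a_j(\xi)=\big(\hat\beta(j)\cdot\xi\big)\gamma(\xi).
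\end{equation}
In particular, the diagonal of this matrix is zero.

\begin{lemma}\label{lem:killing}
If $k$ is rough and $\ord\Xc_\beta\Gamma^0<-s$, then $\beta$ is constant.
\end{lemma}

\begin{proof}
Fix $j\ne0$. By assumption, $|a_j(\xi)-a_j(\xi\pm j)|\le C\langle\xi\rangle^{-s-\delta}$ for some $\delta>0$. Also $a_j$ tends to zero at infinity. Given $\xi\neq0$, choose the sign so that $\pm j\cdot\xi\ge0$. Then $|\xi\pm lj|^2\ge|\xi|^2+l^2$ for $l\ge0$. Summing along this ray,
\[
|a_j(\xi)|\le C\sum_{l\ge0}(|\xi|+l)^{-s-\delta}\le C|\xi|^{1-s-\delta}.
\]
Thus $(\hat\beta(j)\cdot\xi)\hat k(\xi)=O(|\xi|^{1-r-\delta})$. By \eqref{eq:rough}, the real and imaginary parts of $\hat\beta(j)$ vanish.
\end{proof}

We come to the key statement. For a smooth function of $(t,x)$, the notation $O(t^N)$ means that its time derivatives of order less than $N$ vanish at $t=0$.

\begin{theorem}[Rigidity]\label{thm:rigid}
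Let $k$ be rough, let $\Gamma$ be as in Lemma~\ref{lem:par}, and let $N\ge0$. Let $W(t)$, $0\le t\le\tau$, be a family of finite order with $W(0)\equiv0$ and $\partial_tW\in\Psi^{-s-1}$. Suppose that
\begin{equation}\label{eq:W}
\partial_tW\equiv\Ac W+PW+WP'+\Xc_\beta\Gamma+\Gamma B_M\Gamma-\kappa ,
\end{equation}
where
\begin{enumerate}
\item $P(t)$ and $P'(t)$ are families in $\Psi^1$;
\item $\kappa\in\Psi^0$ is a Fourier multiplier independent of $t$;
\item $\beta(t,x)$ and $M(t,x)$ are smooth and $O(t^N)$.
\end{enumerate}
Then $\partial_t^N\beta(0,x)$ does not depend on $x$.
\end{theorem}

\begin{proof}
In this proof a subscript $l$ denotes the $l$-th time derivative at $t=0$. Let $\nu=\ord\kappa$ and $S=\Xc_\beta\Gamma+\Gamma B_M\Gamma$. Then $S_l=0$ for $l<N$, and
\[
S_N=\Xc_{\beta_N}\Gamma(0)+\Gamma(0)B_{M_N}\Gamma(0).
\]
Differentiating \eqref{eq:W} gives $W_1\equiv S_0-\kappa$ and, for $l\ge1$,
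\[
W_{l+1}\equiv\Ac W_l+\sum_{i=1}^l\binom li\big(P_{l-i}W_i+W_iP'_{l-i}\big)+S_l .
\]
By induction on $l$,
\begin{equation}\label{eq:rec}
W_{l+1}+\Ac^l\kappa-S_l\in\Psi^{\nu+2l-1}\qquad(0\le l\le N).
\end{equation}
Indeed, the earlier cases give $W_i\in\Psi^{\nu+2i-2}$ for $i\le l$, so the sum lies in $\Psi^{\nu+2l-1}$. They also give $\Ac W_l+\Ac^l\kappa\in\Psi^{\nu+2l-1}$.

Put $Z=\Xc_{\beta_N}\Gamma^0-\Ac^N\kappa$ and $z=\ord Z$. By \eqref{eq:entry}, the two terms of $Z$ are its off-diagonal and diagonal parts. Therefore
\[
\ord\Xc_{\beta_N}\Gamma^0\le z,\qquad\nu+2N\le z .
\]
By \eqref{eq:rec} with $l=N$,
\[
Z=W_{N+1}-\Xc_{\beta_N}\big(\Gamma(0)-\Gamma^0\big)-\Gamma(0)B_{M_N}\Gamma(0)\quad\text{modulo }\Psi^{z-1}.
\]
The first term has order at most $-s-1$ by hypothesis. The second has order at most $\max\{z,-s\}-1$ by Lemma~\ref{lem:comm}. The third has order at most $2-2s=-s-r$. Hence
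\[
z\le\max\{z-1,\,-s-1,\,-s-r\}.
\]
Since $r>0$, this forces $z<-s$, and Lemma~\ref{lem:killing} applies to $\beta_N$.
\end{proof}

We shall combine this with an elementary observation:
\begin{equation}\label{eq:grad}
\text{if }H_{pp}\nabla\phi\text{ is constant on }\T^n,\text{ then }\nabla\phi=0 .
\end{equation}
Indeed, $\int H_{pp}\nabla\phi\cdot\nabla\phi\,dx=0$ in that case.

\section{Inverse Problems for the MFG Master Equation with Rough Interactions}\label{sec:rough}

\subsection{Recovery from the gradient of the snapshot}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\tau=\min\{T_1,T_2\}$ and fix $m_0\in\Pc_+$. Let $(u_i,m_i)$ be the equilibria starting at $(0,m_0)$, and let $b_i,B_i,K_i,\Gamma_i,\Lambda_i$ be the associated objects. The symbols $r,s,\gamma$ refer to $k_1$.

\medskip\noindent\textbf{Step 1: The difference of the Riccati equations.}
Differentiating the data in $m_0$ shows that $\Lambda_1(0)$ and $\Lambda_2(0)$ have the same matrix entries outside the row and column of index $0$. By Lemma~\ref{lem:par}, $r(k_2)=r$, and $W=\Gamma_1-\Gamma_2$ satisfies $W(0)\equiv0$. The leading parts $\Gamma_i^0$ do not depend on time, so $\partial_tW\in\Psi^{-s-1}$. Subtracting the two equations \eqref{eq:ric} gives \eqref{eq:W} with $\Gamma=\Gamma_1$ and
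\begin{gather*}
\kappa=K_1-K_2,\qquad P=b_2\cdot\nabla+\Gamma_2B_2,\qquad P'=-\dv(b_2\,\cdot\,)+B_2\Gamma_1,\\
\beta=b_1-b_2,\qquad M=m_1H_{1,pp}(x,\nabla u_1)-m_2H_{2,pp}(x,\nabla u_2).
\end{gather*}

\medskip\noindent\textbf{Step 2: The Hamiltonian.}
Suppose that both Hamiltonians are normalized. Put $\bar H=H_1-H_2$ and $p(x,m_0)=\nabla_xU_1(0,x,m_0)$. Theorem~\ref{thm:rigid} with $N=0$ shows that
\begin{equation}\label{eq:Hconst}
\bar H_p\big(x,p(x,m_0)\big)\quad\text{does not depend on }x,\text{ for every }m_0\in\Pc_+ .
\end{equation}
Let $A(x)=\bar H_{pp}(x,p(x,m_0))$. Differentiating \eqref{eq:Hconst} in $m_0$, we see that $A\nabla\Lambda_1(0)e_\xi$ is constant for every $\xi\ne0$. By Lemma~\ref{lem:par}, uniformly in $x$,
\begin{equation}\label{eq:plane}
\nabla\Lambda_1(0)e_\xi=\mathrm i\xi\gamma(\xi)e_\xi+O(|\xi|^{1/2-s}).
\end{equation}
A constant equals its mean, and $\int Ae_\xi\,dx$ decreases rapidly. So $A\nabla\Lambda_1(0)e_\xi=O(|\xi|^{1/2-s})$, and therefore $A(x)\xi\gamma(\xi)=O(|\xi|^{1/2-s})$ for each $x$. By \eqref{eq:rough}, every row of $A(x)$ vanishes.

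Fix $x$. By \eqref{eq:plane} and \eqref{eq:rough}, no $\eta\in\R^n\setminus\{0\}$ is orthogonal to all the vectors $\nabla\Lambda_1(0)e_\xi(x)$, $\xi\neq0$. Thus $m_0\mapsto p(x,m_0)$ has a surjective derivative, and its range contains an open set. On this set $\bar H_{pp}(x,\cdot)=0$. By analyticity and $\bar H(x,0)=0$, we get $\bar H(x,p)=\eta(x)\cdot p$. The field $\eta$ is constant by \eqref{eq:Hconst} and has mean zero by \eqref{eq:norm}. Hence $H_1=H_2$, and from now on we write $H$.

\medskip\noindent\textbf{Step 3: The running cost.}
Let $\phi=u_1-u_2$. We claim that $\nabla\phi=O(t^N)$ for every $N$. This holds for $N=1$ by assumption. If it holds for $N$, then $\beta=O(t^N)$ and
\[
\partial_t^N\beta(0)=H_{pp}\nabla\partial_t^N\phi(0).
\]
The difference $\bar m=m_1-m_2$ solves
\[
\partial_t\bar m=\Delta\bar m+\dv(\bar mb_1+m_2\beta),\qquad\bar m(0)=0 .
\]
Thus $\bar m=O(t^{N+1})$ and $M=O(t^N)$. Theorem~\ref{thm:rigid} and \eqref{eq:grad} give $\nabla\partial_t^N\phi(0)=0$, which proves the claim.

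So $\nabla\phi$ and $\bar m$ vanish to infinite order at $t=0$. Fix $x,x'\in\T^n$ and set
\[
D(t,m)=(F_1-F_2)(t,x,m)-(F_1-F_2)(t,x',m).
\]
Subtracting the Hamilton--Jacobi equations shows that $D(t,m_1(t))$ vanishes to infinite order at $t=0$, for every $m_0$. Suppose that $\partial_t^iD(0,\cdot)=0$ on $\Pc_+$ for all $i<l$. Taylor's formula in the first variable gives
\[
\partial_t^lD(0,m_0)=l!\lim_{t\to0}t^{-l}D(t,m_1(t))=0 .
\]
By induction and analyticity in $t$, we have $D=0$. Hence
\begin{equation}\label{eq:c}
F_1-F_2=c(t,m)\quad\text{on }[0,\tau]\times\T^n\times\Pc_+,
\end{equation}
where $c=\hat k_1(0)-\hat k_2(0)+\int(R_1-R_2)\,dx$. This function is regular, and by \eqref{eq:c} it is analytic in $t$ for each $m\in\Pc_+$.

\medskip\noindent\textbf{Step 4: The equilibria, the horizon and the terminal cost.}
By \eqref{eq:c}, the pair $(\phi-\int\phi,\bar m)$ satisfies the hypotheses of Lemma~\ref{lem:ucp}. So $\nabla u_1=\nabla u_2$ and $m_1=m_2=m$ on $[0,\tau]$, for every $m_0$.

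Suppose that $T_i=\tau<T_{i'}$, where $\{i,i'\}=\{1,2\}$. Then
\[
\nabla_xU_{i'}(\tau,\cdot,m(\tau))=\nabla_xG_i(\cdot,m(\tau))\qquad\text{for every }m_0 .
\]
Differentiating in $m_0$ gives $\nabla(\Lambda_{i'}(\tau)-G_i')\rho(\tau)=0$. By Corollary~\ref{cor:dense} for game $i$, the functions $\rho(\tau)$ are dense among those of mean zero. Hence $\Lambda_{i'}(\tau)\equiv G_i'\equiv0$. But this operator has order $-s>-\infty$ by Lemma~\ref{lem:par}. Therefore $T_1=T_2=T$. Finally, $\nabla u_1(T)=\nabla u_2(T)$ shows that $G_1-G_2$ does not depend on $x$ on $\Pc_T$.
\end{proof}

\subsection{Recovery of the costs that affect no strategy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If the games are equivalent, then $(u_1+\int_0^tc,\,m_1)$ solves the second system. By (A3), the snapshots agree.

Conversely, assume that they agree, so that part (1) applies. Let $c$ be as in \eqref{eq:c}, and put $d(m)=\int(G_1-G_2)(x,m)\,dx$. The function $\phi=u_1-u_2$ depends only on $t$. It satisfies $-\phi'=c(t,m(t))$, $\phi(T)=d(m(T))$ and $\phi(0)=0$. Thus
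\begin{equation}\label{eq:J}
\int_0^Tc(t,m(t))\,dt+d(m(T))=0\qquad\text{for every }m_0\in\Pc_+ .
\end{equation}
It suffices to prove that $c$ does not depend on $m$. We work with the first game and drop its index.

\medskip\noindent\textbf{Step 1: The second variation.}
Fix $m_0$. Let $(\alpha,\sigma)$ be the smooth solution of the transposed system with data $(f^\sharp,0,0,h^\sharp)$, where
\[
f^\sharp=\frac{\delta c}{\delta m}(t,m(t),\cdot),\qquad h^\sharp=\frac{\delta d}{\delta m}(m(T),\cdot).
\]
Call a bilinear expression in smooth mean-zero functions $\mu^1,\mu^2$ \emph{negligible} if it is bounded by $C_N\|\mu^1\|_{-N}\|\mu^2\|_{-N}$ for every $N$.

Differentiate \eqref{eq:J} in the directions $\mu^1$ and $\mu^2$. Express the terms that contain the second derivative of $m$ by means of \eqref{eq:dual} and \eqref{eq:second}. The terms that contain second derivatives of $c$, $d$, $R$ or $G$ have smooth kernels, so they are negligible by \eqref{eq:negl}. After an integration by parts, we find that
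\[
I=\int_0^T\!\!\int_{\T^n}\Big(\beta\cdot(\rho^1\nabla v^2+\rho^2\nabla v^1)+M\nabla v^1\cdot\nabla v^2\Big)dx\,dt
\]
is negligible, where now
\begin{equation}\label{eq:betaM}
\beta=H_{pp}\nabla\alpha,\qquad M=\sigma H_{pp}+mH_{ppp}[\nabla\alpha].
\end{equation}

\medskip\noindent\textbf{Step 2: Reduction to the rigidity theorem.}
Let $S=\Xc_\beta\Gamma+\Gamma B_M\Gamma\in\Psi^{1-s}$ and $w^i=v^i-\Gamma\rho^i$. By \eqref{eq:negl}, all terms that contain $w^1$ or $w^2$ are negligible. Since $\Gamma=\Gamma^*$, the integral $I$ differs from $\int_0^T\langle S\rho^1,\rho^2\rangle\,dt$ by a negligible term.

The iteration used in Lemma~\ref{lem:par}, started from $-\Ac^{-1}S$, gives a family $W\in\Psi^{-s-1}$ with
\[
\partial_tW\equiv(L+\Gamma B)W+W(L^*+B\Gamma)+S .
\]
This has the form \eqref{eq:W} with $\kappa=0$. We also have $\partial_t\rho^i=-(L^*+B\Gamma)\rho^i-Bw^i$. Up to negligible terms, it follows that
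\[
\int_0^T\langle S\rho^1,\rho^2\rangle\,dt=\langle W(T)\rho^1(T),\rho^2(T)\rangle-\langle W(0)\mu^1,\mu^2\rangle .
\]
The term at $T$ is negligible by \eqref{eq:negl}. Hence $\langle W(0)\mu^1,\mu^2\rangle$ is negligible, that is, $W(0)\equiv0$.

\medskip\noindent\textbf{Step 3: Conclusion.}
Suppose that $\nabla\alpha=O(t^N)$, which is no condition when $N=0$. From $\partial_t\sigma+L^*\sigma+B\alpha=0$ and $\sigma(0)=0$ we get $\sigma=O(t^{N+1})$. So the fields \eqref{eq:betaM} are $O(t^N)$. Theorem~\ref{thm:rigid} and \eqref{eq:grad} give $\nabla\alpha=O(t^{N+1})$.

Thus $\nabla\alpha$ and $\sigma$ vanish to infinite order at $t=0$. So does $\nabla f^\sharp$, because $f^\sharp=-\partial_t\alpha+L\alpha-Q^*\sigma$. This holds for every $m_0$. The Taylor argument in Step 3 of the previous proof gives
\[
\partial_t^l\nabla_y\frac{\delta c}{\delta m}(0,m,y)=0\qquad(l\ge0,\ m\in\Pc_+).
\]
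Each $\partial_t^lc(0,\cdot)$ is therefore constant on the convex set $\Pc_+$. By analyticity in $t$, we have $c=c(t)$, and \eqref{eq:J} gives \eqref{eq:gauge}.
\end{proof}

\begin{remark}
Suppose that $G_1$ and $G_2$ are the sums of their Taylor series in $m$ about every point of $\Pc$. Then the second identity in \eqref{eq:gauge} holds on all of $\T^n\times\Pc$. To see this, differentiate it repeatedly in $m_0$. By induction and Corollary~\ref{cor:dense}, all derivatives of $G_1-G_2$ at $m(T)$ vanish on directions of mean zero.
\end{remark}

\subsection{A reconstruction formula}

\begin{theorem}\label{thm:formula}
Consider an admissible game with $\hat k(\xi)=|\xi|^{-r}$ for $\xi\ne0$, where $r>0$. Fix $m_0\in\Pc_+$ and let $u_0=U(0,\cdot,m_0)$. Let $\Lambda$ be the operator $\frac{\delta U}{\delta m}(0,\cdot,m_0,\cdot)$, with the row and column of index $0$ set to zero. With $b$, $B$ and $H_{pp}$ computed from $(u_0,m_0)$, put
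\[
Y=(\Ac+\Xc_b)\big(\Ac\Lambda+\Xc_b\Lambda+\Lambda B\Lambda-K\big).
\]
Then
\[
F(0,\cdot,m_0)=-\psi-\Delta u_0+H(\cdot,\nabla u_0),
\]
where $\psi$ is determined up to a constant by
\begin{equation}\label{eq:formula}
\big\langle-\dv(H_{pp}\nabla\psi),e_{-j}\big\rangle=\frac2{r+1}\lim_{l\to\infty}|lj|^{r+2}\,Y\big((l+1)j,\,lj\big),\qquad j\in\Z^n\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\psi=\partial_tu(0)$, so that the first formula is the Hamilton--Jacobi equation. Let $\beta=\partial_tb(0)=H_{pp}\nabla\psi$. By Lemma~\ref{lem:par}, $Y\equiv(\Ac+\Xc_b)\partial_t\Gamma(0)$. Differentiating \eqref{eq:ric} at $t=0$ gives
\[
Y+\Xc_\beta\Gamma(0)\equiv\partial_t^2\Gamma(0)-\partial_t(\Gamma B\Gamma)(0)\in\Psi^{-s-\delta},\qquad\delta=\min\{1,r\}.
\]
Here $\gamma=\frac12|\xi|^{-s}$, so \eqref{eq:entry} and the mean value theorem give $\Xc_\beta\Gamma^0\in\Psi^{-s}$. By Lemma~\ref{lem:comm}, $Y+\Xc_\beta\Gamma^0\in\Psi^{-s-\delta}$. Finally, \eqref{eq:entry} gives
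\[
(\Xc_\beta\Gamma^0)\big((l+1)j,lj\big)=\tfrac12\,\widehat{\dv\beta}(j)\,|j|^{-s}\big(l^{1-s}-(l+1)^{1-s}\big).
\]
Multiplying by $|lj|^s$ and letting $l\to\infty$ proves \eqref{eq:formula}.
\end{proof}

\section{Non-Identifiability for Smooth Interactions}\label{sec:smooth}

The plan is to realize the snapshot as a time-independent solution of another Master Equation. We first check that it is regular, by extending the linear estimate of \cite[Section 3.3]{CDLL} to derivatives of all orders.

\begin{lemma}\label{lem:reg}
For a monotone game with $k\in C^\infty$ and any $t_0<T$, the function $U(t_0,\cdot,\cdot)$ extends to a regular function on $\T^n\times\Pc$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $m_0\in\Pc_+$. Now $F$ is regular, so $F(t,\cdot,m)$ and $G(\cdot,m)$ are uniformly bounded in every $C^l(\T^n)$. Since $H$ is Lipschitz, the same holds for $u(t)$.

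Let $a>n/2$. For a solution of \eqref{eq:lin} as in Lemma~\ref{lem:mono}, put
\[
\mathsf A=\|v\|_{\XX^a}+\|\rho\|_{\XX^{-a}},\qquad
\mathsf D=\|\mu\|_{-a}+\|h\|_a+\|f\|_{L^2H^{a-1}}+\|g\|_{L^2H^{-a-1}}.
\]
Since $m$ has mass one,
\[
\|Bv\|_{-a-1}\le C\|mH_{pp}\nabla v\|_{L^1}\le C\langle Bv,v\rangle^{1/2}.
\]
The second equation and \eqref{eq:energy} give $\|\rho\|_{\XX^{-a}}\le C(\mathsf D+\sqrt{\mathsf A\mathsf D})$. Since $Q$ and $G'$ are smoothing, the first gives $\|v\|_{\XX^a}\le C(\mathsf D+\|\rho\|_{\XX^{-a}})$. Hence $\mathsf A\le C\mathsf D$.

Let $(v^{(l)},\rho^{(l)})$ be the derivative of $(u,m)$ in directions $\mu^1,\dots,\mu^l$ of mean zero. We claim that
\[
\|v^{(l)}\|_{\XX^a}+\|\rho^{(l)}\|_{\XX^{-a}}\le C_{a,l}\prod_{i=1}^l\|\mu^i\|_{-a}\qquad\text{for all }a>n/2 .
\]
The case $l=1$ has just been proved. For $l\ge2$, the pair solves \eqref{eq:lin} with $\mu=0$ and sources built from lower derivatives, as in \eqref{eq:second}. The lower derivatives of $u$ are controlled in every spatial norm, since the claim holds for them with all larger $a$. The derivatives of $m$ enter $f$ and $h$ only through smooth kernels. Each term of $g$ is the divergence of a product with exactly one factor that is $m$ or a derivative of $m$, and this factor is controlled in $H^{-a}$. So $\mathsf D\le C\prod\|\mu^i\|_{-a}$, and the claim follows.

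Thus the $l$-th derivative of $U(t_0,\cdot,m)$ is a multilinear map from mean-zero elements of $H^{-a}$ to $H^a$, bounded uniformly on the convex set $\Pc_+$. By the bound for $l+1$, it is Lipschitz in $m\in H^{-a}$. All derivatives therefore extend continuously to $\Pc$. Evaluating them on the measures $\delta_y-m$, with $a$ arbitrarily large, gives linear derivatives with the required smoothness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\chi(x,m)$ be the regular extension of the snapshot. Set $\tilde G=\chi$ and
\begin{equation}\label{eq:tildeF}
\tilde F=-\Delta_x\chi+\tilde H(x,\nabla_x\chi)-\int\dv_yD_m\chi\,dm(y)+\int D_m\chi\cdot\tilde H_p\big(y,\nabla_x\chi(y,m)\big)\,dm(y).
\end{equation}
These functions are regular, so (A2) holds with the zero kernel. We verify (A3).

The McKean--Vlasov equation
\begin{equation}\label{eq:mv}
\partial_tm=\Delta m+\dv\big(m\tilde H_p(x,\nabla_x\chi(x,m))\big),\qquad m(t_0)=m_0,
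\end{equation}
has a bounded drift that is smooth in $x$ and Lipschitz in $m$. It has a unique global solution, which is smooth and positive. By the chain rule and \eqref{eq:tildeF}, $(\chi(\cdot,m(t)),m(t))$ solves \eqref{eq:mfg} for the new game.

Let $(u,m)$ be any smooth solution, and put $w=u-\chi(\cdot,m(t))$. The same computation gives $w(\tilde T)=0$ and
\[
-\partial_tw-\Delta w=\tilde H(x,\nabla\chi)-\tilde H(x,\nabla u)+\int D_m\chi\cdot\big(\tilde H_p(y,\nabla\chi)-\tilde H_p(y,\nabla u)\big)\,dm(y).
\]
The $L^2$ norm of the right side is at most $C\|\nabla w\|_0$. The energy estimate gives $w=0$, so $m$ solves \eqref{eq:mv}. This proves uniqueness.

Next let $(v,\rho)$ solve the linearized system with zero data, and let $\chi'$ be the operator $\frac{\delta\chi}{\delta m}$ at $m(t)$. Linearizing the preceding computation shows that $w=v-\chi'\rho$ solves
\[
-\partial_tw+Lw+\chi'Bw=0,\qquad w(\tilde T)=0 .
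\]
Hence $w=0$. Then $\partial_t\rho+L^*\rho+B\chi'\rho=0$ gives $\rho=0$, and so $v=0$.

The new game is therefore admissible, and its master field equals $\chi$ at all times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If $k\notin C^\infty$, then $k$ is rough and Theorem~\ref{thm:main} applies. If $k\in C^\infty$, Theorem~\ref{thm:smooth} gives inequivalent admissible games with the same snapshot. For a monotone competitor, take $0<T'<T$ and the game $(T',H,F,U(T',\cdot,\cdot))$. Its terminal cost is regular by Lemma~\ref{lem:reg}. It is monotone because \eqref{eq:energy} gives $\langle\Lambda(T')\mu,\mu\rangle\ge0$ for real $\mu$ of mean zero, at every point of $\Pc_+$. The equilibria of this game are the restrictions of the original ones, so its snapshot is the same.
\end{proof}

\section{Inverse Problems for the Dynamic Programming Equation in Mean Field Control}\label{sec:mfc}

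Let $H$ be globally Lipschitz and satisfy (A1), and put $\ell(x,q)=\sup_p\{-q\cdot p-H(x,p)\}$. Let
\[
\mathcal F(m)=\tfrac12\langle k*m,m\rangle+\mathcal R(m),
\]
where $k$ is as in (A2). Assume that $\mathcal R$ and the terminal cost $\mathcal G$ are regular, and that $\mathcal F$ and $\mathcal G$ are convex on $\Pc_+$. The planner's value at time zero is
\begin{equation}\label{eq:value}
\mathcal U(m_0)=\inf_q\left\{\int_0^T\Big(\int_{\T^n}\ell(x,q)\,m\,dx+\mathcal F(m(t))\Big)dt+\mathcal G(m(T))\right\}.
\end{equation}
The infimum is over smooth feedbacks $q(t,x)$, with $\partial_tm-\Delta m+\dv(mq)=0$ and $m(0)=m_0$. The associated Dynamic Programming Equation is nonlinear, with the Hamiltonian term $\int H(y,D_m\mathcal U)\,dm(y)$. The equation treated in \cite[Section 4]{LQZ} corresponds to a Hamiltonian that is linear in $p$.

\begin{theorem}\label{thm:mfc}
Consider two such problems $(T_i,H_i,\mathcal F_i,\mathcal G_i)$. Assume that $k_1$ is rough, and that either $H_1=H_2$ or both Hamiltonians are normalized. If $\mathcal U_1=\mathcal U_2$ on $\Pc_+$, then $T_1=T_2=T$, $H_1=H_2$, and there is a constant $c$ such that
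\[
\mathcal F_1-\mathcal F_2=c\ \text{ on }\Pc_+,\qquad\mathcal G_1-\mathcal G_2=-cT\ \text{ on }\Pc_T .
\]
Here $\Pc_T$ is the set of terminal values of the optimal flows given by \eqref{eq:mfg}. In particular, $\mathcal G_1=\mathcal G_2$ implies $\mathcal F_1=\mathcal F_2$.
\end{theorem}

\begin{proof}
For each problem, the game with $F=k*m+\frac{\delta\mathcal R}{\delta m}$ and $G=\frac{\delta\mathcal G}{\delta m}$ is monotone. Let $(u,m)$ be its equilibrium from $m_0$. Let $m'$ be the flow of a feedback $q$ from $m_0'\in\Pc_+$. Then
\[
\frac d{dt}\langle u,m'\rangle=\big\langle H(\cdot,\nabla u)+q\cdot\nabla u-F(\cdot,m),m'\big\rangle\ge-\big\langle\ell(\cdot,q)+F(\cdot,m),m'\big\rangle,
\]
with equality for $q=-H_p(x,\nabla u)$. Integrate in time, subtract the equality for $m$, and use the convexity of $\mathcal F$ and $\mathcal G$. This shows that the equilibrium is optimal in \eqref{eq:value}. Using it also with $m_0$ and $m_0'$ exchanged, we obtain
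\[
\langle U(0,\cdot,m_0),m_0'-m_0\rangle\le\mathcal U(m_0')-\mathcal U(m_0)\le\langle U(0,\cdot,m_0'),m_0'-m_0\rangle .
\]
By Lemma~\ref{lem:wp}, the derivative of $\mathcal U$ in a direction $\mu$ of mean zero is therefore $\langle U(0,\cdot,m_0),\mu\rangle$. So $\mathcal U$ determines $\nabla_xU(0,\cdot,\cdot)$, and Theorem~\ref{thm:main}(1) applies.

It gives $T_1=T_2$ and $H_1=H_2$, and it shows that $F_1-F_2$ does not depend on $x$. Hence $\mathcal F_1-\mathcal F_2$ has zero derivative on the convex set $\Pc_+$ and equals a constant $c$. The optimal feedbacks and flows of the two problems coincide. Comparing their costs gives $cT+(\mathcal G_1-\mathcal G_2)(m(T))=0$.
\end{proof}

\end{document}
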